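# Testing the equality of parameters in exponential and unrestricted dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the dimension can be when testing that $k$ populations share a $d$-dimensional parameter whose components are a smooth function $f$ of expectations of kernels. With $n$ observations per population, the benchmark is the squared separation $\sqrt{kd}/n$ attainable for means. For analytic $f$, we construct a bootstrap test that is asymptotically exact, with the power of the Gaussian oracle ANOVA-type test, whenever $\log(kd)=o(n)$. We then characterize the regular analytic parameters for which the benchmark holds in every dimension: they are exactly the monotone Lipschitz transforms of a ratio of polynomials. For all others, at fixed $n$ and $k$, the minimax separation is at least of order $d^{3/4}$. If such a parameter is algebraic, the benchmark is lost when $\log d$ is of order $n$. Thus Gini indices can be compared in any dimension, whereas correlation coefficients cannot. Finally, the minimax separation over Hölder classes of functions $f$ is obtained up to constants.

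## 1. Introduction

Many comparisons between populations concern nonlinear functions of expectations, such as Gini indices, coefficients of variation or correlations. In this paper, given independent samples of size $n$ from $k$ populations, we study the hypothesis $H_0:\theta_1=\cdots=\theta_k$, where each of the $d$ components of $\theta_i$ is a function $f$ of finitely many expectations of kernels. The question is how large $D=kd$ can be before the nonlinearity of $f$ makes the problem harder than a comparison of means.

Romero-Madroñal, Sillero-Denamiel and Jiménez-Gamero (2026) gave a common treatment of these parameters. They proved that an ANOVA-type statistic (ATS), standardized by the jackknife, yields an asymptotically exact test when $k$ is fixed and $d\to\infty$ with $d/n\to0$. They also justified a weighted bootstrap for fixed $d$. Chakraborty and Das (2026) obtained Gaussian and bootstrap approximations for the norm of a $U$-statistic, which corresponds to a linear $f$. For bounded spectra their bounds also require $d/n\to0$. For means, much larger dimensions can be handled by deleting diagonal terms (Chen and Qin, 2010), and random signs provide a calibration under general covariance matrices (Wang and Xu, 2022). These methods rely on an unbiased estimator, which does not exist for the parameters listed above.

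We first give a test for analytic $f$ that is asymptotically exact and loses no local power when $\log D=o(n)$, with $k$ and $d$ each fixed or increasing (Theorem 1). We then determine what any test can achieve (Theorems 2 and 3). Parameters that behave alike in fixed dimension turn out to have very different limits.

| Function $f$ | Range in which the separation $\sqrt D/n$ is attainable |
|---|---|
| Monotone transform of a ratio (Gini index, coefficient of variation) | every $D$ |
| Any other algebraic function (correlation, skewness), $k$ fixed | $\log d$ up to order $n$ |
| Hölder smoothness $s>1$, worst case | $D$ up to order $n^{2s-2}(\log n)^{2s}$ |

The central result is that the first row contains every analytic parameter with nonvanishing gradient that admits unrestricted dimension.

Several ingredients are known. Bias reduction through a pilot estimator and an unbiasedly estimated Taylor expansion appears in Zhou, Li and Zhang (2021) and Chang and Kuchibhotla (2026). Polynomial approximation and moment matching come from functional estimation (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Jiao et al., 2015), and have been applied to composite null hypotheses (see Kania et al., 2025). Clearing the denominator of a ratio goes back to Fieller (1954). The closest characterizations that we know are those of Halmos (1946), on unbiased estimability, and McCormack (2025), who relates unbiased tests in multinomial models to separating polynomials. They concern unbiasedness rather than minimax rates in increasing dimension. One step of our proof is a version of the Darboux–Jouanolou principle that a foliation with algebraic leaves has a rational first integral (Jouanolou, 1979).

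Section 2 describes the framework. Section 3 presents the test, and Section 4 gives the optimal rates. Section 5 contains the conclusions. All proofs are in Section 6.

## 2. Statistical framework

### 2.1. Statistical formulation

Let $X_{i1},\dots,X_{in_i}$, $i\in\{1,\dots,k\}$, be independent random samples with values in $E$, where $k\ge2$. Put $n=\min_i n_i$ and $D=kd$. Fix integers $m,q\geq 1$, a bounded open convex set $K\subset\mathbb R^q$ and a real function $f$ defined near $\overline K$. Given symmetric kernels $h_r:E^m\to\mathbb R^q$, let
$$
\eta_{ir}=\mathbb E\{h_r(X_{i1},\dots,X_{im})\},\qquad \theta_{ir}=f(\eta_{ir}),\qquad r\in\{1,\dots,d\}.
$$
Let $V_i$ be the covariance matrix of the stacked kernel $h=(h_1,\dots,h_d)$ in population $i$, with $q\times q$ blocks $V_{i,rr'}$. It is always assumed that $\eta_{ir}\in K$ and that the diagonal entries of the $V_i$ are uniformly bounded.

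The influence function $\psi_i:E\to\mathbb R^d$ has components
$$
m\nabla f(\eta_{ir})^\top\left[\mathbb E\{h_r(x,X_{i2},\dots,X_{im})\}-\eta_{ir}\right],
$$
and $\Sigma_i=\mathbb V\{\psi_i(X_{i1})\}$.

We write $\|\cdot\|_2$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $c$ and $M$ denote positive constants that may change at each occurrence. Unless otherwise stated they do not depend on $n,k,d$, and neither do the constants implied by $\asymp$.

**Assumption 1.** The function $f$ is real analytic in a neighborhood of $\overline K$.

### 2.2. Parameter estimation

We use a median-of-means *pilot estimator* with error probability $\gamma\le1/2$, based on $n'$ observations from each population. Split these observations into $\lceil8\log(qD/\gamma)\rceil$ groups of equal size and compute the $U$-statistic of $h_r$ in each group. Let $\widetilde\eta_{ir}$ be the projection onto $\overline K$ of their coordinatewise median. If the groups have fewer than $m$ observations, take a fixed point of $K$. Here and below, leftover observations are discarded.

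**Lemma 1.** With probability at least $1-\gamma$,
$$\max_{i,r}\|\widetilde\eta_{ir}-\eta_{ir}\|_2^2\le M\min\{1,\log(D/\gamma)/n'\}.$$

Next, let $p=(p_1,\dots,p_d)$ be polynomials on $\mathbb R^q$ of degree at most $L$. Split $N=Lb$ observations from population $i$ into $L$ blocks of size $b\ge m$. Let $U_{lr}$ be the $U$-statistic of $h_r$ in block $l$. With $L_{(t)}=L(L-1)\cdots(L-t+1)$ and any center $x\in\mathbb R^q$, define
$$
\widehat p_{ir}=\sum_{t=0}^L\frac1{t!\,L_{(t)}}\sum_{l_1,\dots,l_t\text{ distinct}}\nabla^tp_r(x)[U_{l_1r}-x,\dots,U_{l_tr}-x].\tag{1}
$$
The inner sums can be read from the coefficients of $\prod_l\{1+z^\top(U_{lr}-x)\}$ in $O(L^{q+1})$ operations.

Let $H_{i,t}(p)\in\mathbb R^d$ have as its $r$th component the $t$th term of (1) with $x=\eta_{ir}$. Let $G_{i,t}(p)$ be the $d\times d$ matrix with entries
$$
\nabla^tp_r(\eta_{ir})^\top\,V_{i,rr'}^{\otimes t}\,\nabla^tp_{r'}(\eta_{ir'}).
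$$
Both definitions make sense for any smooth $p_r$. We write $H_{i,t}(f)$ and $G_{i,t}(f)$ when every $p_r$ equals $f$.

**Lemma 2.** The estimator (1) does not depend on $x$ and is unbiased for $p_r(\eta_{ir})$. For any smooth $p$, the vectors $H_{i,1}(p),\dots,H_{i,L}(p)$ are centered and uncorrelated, and
$$
\mathbb V\{H_{i,t}(p)\}\preceq\frac1{t!}\Big(\frac{em}N\Big)^tG_{i,t}(p),\qquad \|G_{i,t}(p)\|\le\|V_i\|^t\max_r\|\nabla^tp_r(\eta_{ir})\|_2^2.\tag{2}
$$

### 2.3. Hypothesis

Let $\theta\in\mathbb R^D$ stack the vectors $\theta_i=(\theta_{ir})_r$, and let $C=(I_k-k^{-1}\mathbf 1_k\mathbf 1_k^\top)\otimes I_d$. Departures from $H_0:\theta_1=\cdots=\theta_k$ are measured by
$$
\Delta=\theta^\top C\theta=\sum_i\|\theta_i-\overline\theta\|_2^2=\frac1k\sum_{i<l}\|\theta_i-\theta_l\|_2^2 .
$$

## 3. A test for fixed and increasing dimension

### 3.1. ANOVA-type statistic

Let $L=\lceil\log_2(nD)\rceil$ and $J=\lfloor(n/L)^{1/2}\rfloor$. Compute the pilot estimator with $n'=\lfloor n/J\rfloor$ and $\gamma=1/n$. Let $p_{ir}$ be the Taylor polynomial of $f$ of degree $L$ at $\widetilde\eta_{ir}$.

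Split the rest of sample $i$ into $J$ batches, each made of $L$ blocks of size $b_i=\lfloor(n_i-n')/(JL)\rfloor$. Applying (1) to the $p_{ir}$ in batch $j$ gives $\widehat\theta^{(j)}\in\mathbb R^D$. The test statistic is
$$
Q_n=\frac n{J^2}\sum_{j\ne l}\widehat\theta^{(j)\top}C\,\widehat\theta^{(l)}.
$$

### 3.2. Weighted bootstrap approximation

Let $W_1,\dots,W_J$ be independent Rademacher weights, independent of the data, and let
$$
Q_n^*=\frac n{J^2}\sum_{j\ne l}W_jW_l\,\widehat\theta^{(j)\top}C\,\widehat\theta^{(l)}.
$$
For $\alpha\in(0,1)$, we reject $H_0$ when $Q_n>c^*_{1-\alpha}$, the conditional $(1-\alpha)$-quantile of $Q_n^*$.

Put $S=C\operatorname{diag}\{(n/n_i)\Sigma_i\}C$ and $\sigma=\|S\|_F$. Let $Z\sim\mathcal N_D(0,S)$, and let $c_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|Z\|_2^2$. The distributions, $k$ and $d$ may all depend on $n$.

**Assumption 2.** There is a constant $M$ such that:

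(a) $\sigma\ge1/M$;

(b) $\mathbb E\{u^\top\psi_i(X_{i1})\}^4\le M(u^\top\Sigma_iu)^2$ for all $i$ and $u\in\mathbb R^d$;

(c) $\{\sum_i\|G_{i,t}(f)\|_F^2\}^{1/2}\le(t!)^2M^t\sigma$ for all $t\ge1$.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, that $n\to\infty$ and that $\log(kd)=o(n)$. Then
$$
\Pr(Q_n>c^*_{1-\alpha})-\Pr\big(\|Z+\sqrt n\,C\theta\|_2^2>c_{1-\alpha}\big)\to0 .
$$
In particular, the rejection probability tends to $\alpha$ under $H_0$, and to one if $n\Delta/\sigma\to\infty$.

The second probability is the power of an ATS based on an unbiased Gaussian estimator with known covariance matrix. For fixed $k$ and $d$ it gives the local power of the usual ATS. Condition (c) is verified in the following result.

**Proposition 1.** Suppose that Assumption 1 holds and that $\max_in_i\le Mn$. Then Assumption 2(c) holds in each of the following cases.

(i) $\|V_i\|_F\le M\|\Sigma_i\|_F$ for all $i$.

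(ii) $\theta_i$ consists of the entries above the diagonal of the correlation matrix of $X_{i1}$, and the following hold uniformly in $i$. The diagonal entries of $\mathbb V(X_{i1})$ and of $\Sigma_i$ are bounded away from zero. The covariance matrices of $X_{i1}$ and of the kernel $\{(x_a-x_a')(x_b-x_b')/2\}_{a\le b}$ have bounded operator norm.

**Remark 1.** Case (i) allows unbounded spectra. By case (ii), Theorem 1 applies to correlation matrices of any order $e^{o(n)}$. For example, Assumption 2 holds for normal populations with comparable sample sizes and covariance eigenvalues in a fixed compact subset of $(0,\infty)$. Conditions (b) and (c) concern the joint law of the components, so they are not implied by the marginal moment conditions of Romero-Madroñal et al. (2026).

## 4. Optimal rates in the increasing-dimension regime

### 4.1. Minimax separation

In this section $n_i=n$ for all $i$, and the kernels are scaled so that $\overline K\subset(-1,1)^q$. Fix $\Lambda\ge1$. The model consists of all populations with $\eta_{ir}\in K$ and $\|V_i\|\le\Lambda$. Let $\Delta_f^*=\Delta_f^*(n,k,d)$ be the infimum of the $\delta>0$ for which some test satisfies
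$$
\sup_{H_0}\Pr(\text{reject})+\sup_{\Delta\ge\delta}\Pr(\text{accept})\le1/2 .
$$
The test may depend on $f$, $K$ and $\Lambda$.

All upper bounds below hold for arbitrary kernels. Lower bounds need a rich enough family of laws for the kernel. Except in Proposition 3, they refer to the unconstrained model $E=\mathbb R^{qd}$, $m=1$, $h(x)=x$.

**Proposition 2.** (a) If $f$ is continuously differentiable and nonconstant on $K$, then $\Delta_f^*\ge c\sqrt D/n$.

(b) Under Assumption 1, there are $c$ and $M$ such that $\Delta_f^*\le M\sqrt D/n$ whenever $\log D\le cn$.

Part (a) is the classical bound for means (Ingster and Suslina, 2003).

### 4.2. Parameters that can be compared in every dimension

**Definition 1.** The function $f$ is *of ratio type* if $f=\varphi(A/B)$ on $\overline K$, where $A$ and $B$ are polynomials, $B>0$ on $\overline K$, and $\varphi$ is strictly monotone and Lipschitz. It is *algebraic* if $P\{x,f(x)\}\equiv0$ for some nonzero polynomial $P$.

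**Theorem 2.** Suppose that Assumption 1 holds and that $\nabla f\ne0$ on $\overline K$.

(a) If $f$ is of ratio type, there is $n_0$ such that $\Delta_f^*\asymp\sqrt{kd}/n$ for all $n\ge n_0$, $k\ge2$ and $d\ge1$.

(b) If $f$ is not of ratio type, then for all $n$ and $k$ there is $c_{n,k}>0$ such that $\Delta_f^*\ge c_{n,k}\,d^{3/4}$ for all $d$.

(c) If $f$ in (b) is algebraic, one can take $c_{n,k}=e^{-Mkn}$.

Combining Theorem 2(c) with Proposition 2 gives the following result.

**Corollary 1.** Let $f$ be as in Theorem 2(c), and fix $k$. There are constants $c$ and $M$, which may depend on $k$, such that
$$
\Delta^*_f\asymp\sqrt d/n\ \text{ if }\log (kd)\le cn,\qquad \Delta_f^*\ge d^{5/8}\ \text{ if }\log d\ge Mn .
$$

The distributions used for the second bound satisfy Assumption 2, with $\sigma\asymp\sqrt d$. Hence, for $\alpha<1/2$, no test satisfies the conclusion of Theorem 1 with $o(n)$ replaced by $O(n)$.

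**Example 1.** The Gini index $\mathbb E|X-X'|/(2\mathbb EX)$, regression slopes, the kurtosis and the squared correlation are of ratio type when their denominators are bounded away from zero. So is the coefficient of variation, when the mean and variance are bounded below by positive constants.

**Example 2.** The correlation coefficient is $f(x)=x_1/\sqrt{x_2x_3}$, say on
$$K_\rho=\{x:\ 1/20<x_2,x_3<1/2,\ x_1^2<x_2x_3\}.$$
Suppose that a rational function $R$ is constant on its level sets. Then $R(tx_1,t^2x_2,x_3)=R(x)$ for $t$ near $1$, and hence identically in $t$. Thus $R$ is even in $x_1$, so $f$ is not of ratio type. The same argument applies to the skewness when it can take both signs.

**Remark 2.** The exponent $3/4$ in Theorem 2 cannot be increased. Consider the correlation on $K_\rho\cap\{x_1>0\}$. It is still not of ratio type: an even $R=A/B$ has $\partial R/\partial x_1=0$ at $x_1=0$, so $\varphi$ cannot be Lipschitz. On the other hand, $f^2$ is rational, and $(a^2-b^2)^2\ge(a-b)^4$ for $a,b\ge0$. By the Cauchy–Schwarz inequality, the separation of the squared correlations is at least $2\Delta^2/D$. The upper bound in Theorem 2(a) uses only Definition 1, and applying it to $f^2$ gives $\Delta_f^*\le MD^{3/4}/\sqrt n$ for $n\ge n_0$.

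The exponential limit also holds for correlations computed from bivariate observations.

**Proposition 3.** Let each observation consist of $d$ pairs of real variables. Let $\eta_{ir}\in K_\rho$ consist of the covariance and variances of the $r$th pair, with the usual kernels of degree two, and let $\theta_{ir}$ be its correlation. If $D\ge96e^{6n}$, then $\Delta^*_f\ge cDe^{-6n}$.

### 4.3. Finite smoothness

For $s>1$, let $\mathcal C^s$ be the following class of functions on $\mathbb R^q$. All partial derivatives of order at most $\lceil s\rceil-1$ are bounded by one, and those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant one.

**Theorem 3.** Let $s>1$, $q\ge2$ and $K=(-1/2,1/2)^q$. There is $n_0$ such that, for all $n\ge n_0$, $k\ge2$ and $d\ge1$,
$$
\sup_{f\in\mathcal C^s}\Delta_f^*\asymp\frac{\sqrt D}n+\frac D{[\,n\min\{n,\log(eD)\}]^{s}} .
$$

Thus smoothness $s$ guarantees the benchmark exactly when $D=O\{n^{2s-2}(\log n)^{2s}\}$. The least favorable function in the proof depends on $n$ and $D$, and its gradient is bounded away from zero on $K$.

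## 5. Conclusions and future work

For analytic parameters, a single test is asymptotically exact and retains the oracle ATS power from fixed dimension up to $\log(kd)=o(n)$. Beyond that range the algebraic form of the parameter matters. Among regular analytic parameters, only those of ratio type admit the rate for means in every dimension. Every other algebraic one needs a sample size of order $\log d$.

Two questions remain. For transcendental $f$ not of ratio type, Theorem 2 shows that a limit on $d$ exists but does not locate it. Also, the finite-sample behavior of the test has not been studied, and the choices of $L$ and $J$ were made for the asymptotic analysis.

## 6. Proofs

We use repeatedly that the Frobenius norm is monotone on positive semidefinite matrices, and that $\mathbb V(\sum_{j=1}^aY_j)\preceq a\sum_{j=1}^a\mathbb V(Y_j)$. For a $U$-statistic $U$ of $h$ on $b$ observations, with Hájek projection $U^\circ$, the Hoeffding decomposition gives
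$$
\mathbb V(U)\preceq(m/b)V_i,\qquad\mathbb V(U-U^\circ)\preceq(m/b)^2V_i.\tag{3}
$$

**Proof of Lemma 1:** If the groups have fewer than $m$ observations, the bound holds because $K$ is bounded. Otherwise, (3) and Chebyshev's inequality show that each coordinate of a group estimate errs by more than $M\{\log(D/\gamma)/n'\}^{1/2}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\gamma/(qD)$. A union bound finishes the proof, since projection onto the bounded convex set $\overline K$ does not increase the error. $\square$

**Proof of Lemma 2:** Expression (1) is symmetric in $U_{1r},\dots,U_{Lr}$ and affine in each of them. It equals $p_r(y)$ when all of them equal $y$. By polarization these properties determine it, so it does not depend on $x$.

Take $x=\eta_{ir}$. Terms involving different nonempty sets of blocks are centered and uncorrelated. For $u\in\mathbb R^d$, let $T$ be the $t$th derivative at $(\eta_{ir})_r$ of the function $\sum_ru_rp_r(y_r)$ on $\mathbb R^{qd}$. Summing over the $\binom Lt$ sets of blocks and using (3),
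$$
\mathbb V\{u^\top H_{i,t}(p)\}=\frac{T^\top\mathbb V(U)^{\otimes t}\,T}{t!\,L_{(t)}}\le\frac{(m/b)^t}{t!\,L_{(t)}}\,T^\top V_i^{\otimes t}T .
$$
Now $T^\top V_i^{\otimes t}T=u^\top G_{i,t}(p)u$, $L_{(t)}\ge(L/e)^t$ and $\|T\|_2^2=\sum_ru_r^2\|\nabla^tp_r(\eta_{ir})\|_2^2$. This proves (2). $\square$

Before proving Theorem 1, we state a bound on Taylor polynomials.

**Lemma 3.** Under Assumption 1 there is $\rho>0$ with the following property. Let $x,\widetilde x\in\overline K$ with $\|x-\widetilde x\|_2\le\rho$, and let $p$ be the Taylor polynomial of $f$ of degree $L$ at $\widetilde x$. Then, for all $t\ge0$,
$$
\|\nabla^tf(x)\|_2\le t!\,M^{t+1},\qquad\|\nabla^t(p-f)(x)\|_2\le2^{-L}\,t!\,M^{t+1}.
$$

**Proof:** Choose $\rho$ so that $f$ has a bounded holomorphic extension to the points of $\mathbb C^q$ within $6\rho$ of $\overline K$ in the maximum norm. Let $z$ lie in the polydisc of radius $\rho$ about $x$. The function $\zeta\mapsto f\{\widetilde x+\zeta(z-\widetilde x)\}$ is holomorphic and bounded by $M$ for $|\zeta|\le2$. Hence $|f(z)-p(z)|\le M2^{-L}$. Cauchy's estimates on the polydisc give both bounds. $\square$

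**Proof of Theorem 1:** We have $J\to\infty$ and $JL\le n/J$. Hence $\min_ib_i\to\infty$, and the batch sizes $N_i=Lb_i$ satisfy $JN_i/n_i\to1$ uniformly in $i$. By Lemma 1, with probability tending to one all pilot errors are at most $\rho$. We condition on such a pilot. All bounds below are uniform in its value.

*Step 1: Linearization of a batch.* Let $Y_j=(n/J)^{1/2}C\widehat\theta^{(j)}$, and write $Y_j=J^{-1/2}a+\xi_j+\varepsilon_j$, where
$$
a=\sqrt n\,C\{p_{ir}(\eta_{ir})\}_{i,r},\qquad \xi_j=C\Big[\Big(\frac n{n_iN_i}\Big)^{1/2}\sum_{X_{il}\text{ in batch }j}\psi_i(X_{il})\Big]_{i}.
$$
The pairs $(\xi_j,\varepsilon_j)$ are i.i.d. and centered, and $\mathbb V(\xi_j)=S$. With $a_0=\sqrt nC\theta$, Lemma 3 gives $\|a-a_0\|_2\le M\sqrt{nD}\,2^{-L}\to0$. We claim that
$$
\|\mathbb V(\varepsilon_j)\|_F=o(\sigma).\tag{4}
$$
By Lemma 2, $\varepsilon_j$ is a sum of four terms.

1. The first comes from the factors $\{n_i/(JN_i)\}^{1/2}-1$ in the linear part. Its covariance matrix is at most $o(1)S$.
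2. The second is the Hoeffding remainder of $H_{i,1}(f)$. By (3) and Assumption 2(c), its covariance matrix has Frobenius norm at most $M\sigma/\min_ib_i$.
3. The third collects the $H_{i,t}(f)$ with $t\ge2$. By (2) and Assumption 2(c), the corresponding norm is at most
$$\sigma\frac nJ\sum_{t=2}^Lt!\Big(\frac{MJ}n\Big)^t\le M\sigma\frac Jn,$$
because the ratio of consecutive terms is at most $MJL/n\to0$.
4. The fourth collects the $H_{i,t}(p-f)$ with $t\ge1$. The blocks $V_{i,rr}$ are bounded, so by Lemmas 2 and 3 its covariance matrix has trace at most $MD4^{-L}\to0$.

Since $\sigma\ge1/M$, (4) follows.

*Step 2: Vanishing terms.* For a vector of signs $w$, let $T(w)=J^{-1}\sum_{j\ne l}w_jw_l\xi_j^\top\xi_l$. For any centered i.i.d. pairs $(y_j,y_j')$,
$$
\mathbb E\Big(\frac1J\sum_{j\ne l}w_jw_l\,y_j^\top y_l'\Big)^2\le2\|\mathbb V(y_1)\|_F\|\mathbb V(y_1')\|_F .\tag{5}
$$
Indeed, terms with different sets $\{j,l\}$ are uncorrelated. Moreover, the terms of $Q_n^*$ containing $a$ have second moment at most $M(\sigma\|a\|_2^2/J+\|a\|_2^4/J^2)$.

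By passing to subsequences, we may assume that $\|a_0\|_2^2/\sigma$ either diverges or is bounded. If it diverges, these bounds give $Q_n/\|a_0\|_2^2\to1$ and $c_{1-\alpha}^*/\|a_0\|_2^2\to0$ in probability. Also $c_{1-\alpha}=\operatorname{tr}S+O(\sigma)$. Both probabilities in the theorem then tend to one.

From now on let $\|a_0\|_2^2=O(\sigma)$. By (4) and (5),
$$
Q_n=\|a_0\|_2^2+\frac2{\sqrt J}\sum_ja_0^\top\xi_j+T(\mathbf 1_J)+o_{\Pr}(\sigma),\qquad Q_n^*=T(W)+o_{\Pr}(\sigma).\tag{6}
$$

*Step 3: Gaussian replacement.* The inequality in Assumption 2(b), with $M\ge3$, is preserved by linear maps and by sums of independent centered vectors. It therefore holds for $\xi_j$. It also holds for $v=\sum_{l\ne j}w_l\xi_l$, even after some summands are replaced by independent $\mathcal N_D(0,S)$ vectors. Minkowski's inequality in an eigenbasis of $S$ gives
$$
\mathbb E(\xi_j^\top v)^4\le M\,\mathbb E(v^\top Sv)^2\le MJ^2\sigma^4 .
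$$
Also $\mathbb E(a_0^\top\xi_j)^4\le M\sigma^4$.

The leading terms in (6), divided by $\sigma$, are affine in $\xi_j$, and the part involving $\xi_j$ has third absolute moment $O(J^{-3/2})$. Replace the $\xi_j$ by Gaussian vectors one at a time. By Taylor's formula, the expectation of a function with bounded derivatives up to order three changes by $O(J^{-1/2})$. The same holds for functions of the pair $(T(w),T(w'))/\sigma$, uniformly in $w,w'$.

For Gaussian $\xi_j$, the vector $Z_w=J^{-1/2}\sum_jw_j\xi_j$ has the law of $Z$. The difference between $T(w)$ and $\|Z_w\|_2^2-\operatorname{tr}S$ has second moment $2\sigma^2/J$. Hence, for bounded $\phi$ with three bounded derivatives,
$$
\mathbb E\phi(Q_n/\sigma)-\mathbb E\phi\{(\|Z+a_0\|_2^2-\operatorname{tr}S)/\sigma\}\to0.\tag{7}
$$
The cross-covariance of $Z_w$ and $Z_{w'}$ is $(w^\top w'/J)S$. By the Hermite expansion, any square-integrable functions of these two vectors have correlation at most $|w^\top w'|/J$ in absolute value. For independent Rademacher vectors this has mean at most $J^{-1/2}$. Let $\mathbb E_*$ denote expectation given the data. Computing the mean and variance of $\mathbb E_*\phi\{T(W)/\sigma\}$ and using (6), we obtain
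$$
\mathbb E_*\phi(Q_n^*/\sigma)-\mathbb E\phi\{(\|Z\|_2^2-\operatorname{tr}S)/\sigma\}\to0\quad\text{in probability}.\tag{8}
$$

*Step 4: Critical values.* Along a further subsequence, the ordered eigenvalues of $S/\sigma$ converge to limits $\lambda_1\ge\lambda_2\ge\cdots$. Then $(\|Z\|_2^2-\operatorname{tr}S)/\sigma$ converges in law to
$$\sum_{l\geq1}\lambda_l(Z_l^2-1)+\Big\{2\Big(1-\sum_l\lambda_l^2\Big)\Big\}^{1/2}Z_0,$$
with independent standard normal $Z_l$. The support of this law is an interval, so its $(1-\alpha)$-quantile is unique. By (8), $c_{1-\alpha}^*=c_{1-\alpha}-\operatorname{tr}S+o_{\Pr}(\sigma)$.

Carbery and Wright (2001) proved that a nonzero quadratic polynomial $P$ in Gaussian variables satisfies $\Pr\{|P|\le\epsilon(\mathbb EP^2)^{1/2}\}\le M\sqrt\epsilon$, with $M$ absolute. Since $\mathbb V(\|Z+a_0\|_2^2)\ge2\sigma^2$, the variable $\|Z+a_0\|_2^2$ falls in any interval of length $\epsilon\sigma$ with probability at most $M\sqrt\epsilon$. Approximating indicators by smooth functions in (7) completes the proof. $\square$

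**Proof of Proposition 1:** Expand $\operatorname{tr}(S^2)$ by blocks. All terms are nonnegative, and the diagonal ones give $\sigma^2\ge c\sum_i\|\Sigma_i\|_F^2$.

In case (i), Lemma 3 bounds the $(r,r')$ entry of $G_{i,t}(f)$ in absolute value by $(t!)^2M^t\|V_{i,rr'}\|^t\le(t!)^2M^t\|V_{i,rr'}\|_F$. The claim follows.

In case (ii), let $F_u=\sum_{a<b}u_{ab}\,x_{ab}(x_{aa}x_{bb})^{-1/2}$, a function of the distinct covariances. By the chain rule, $u^\top G_{i,t}(f)u\le M^t\|\nabla^tF_u\|_2^2$. Each entry of $\nabla^tF_u$ other than the pure derivatives in an $x_{aa}$ receives a contribution from at most one pair $(a,b)$. The squares of these entries therefore add up to at most $(t!)^2M^t\|u\|_2^2$.

The pure derivative in $x_{aa}$ is bounded by $t!M^t|\sum_{b\ne a}u_{ab}\theta_{i,ab}|$, where $u_{ba}=u_{ab}$. Moreover $\sum_b\theta_{i,ab}^2\le M$, because the correlation matrix has bounded operator norm. By the Cauchy–Schwarz inequality, $\|G_{i,t}(f)\|\le(t!)^2M^t$. Since $\sigma^2\ge cD$, the claim follows. $\square$

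The results of Section 4 use two elementary lemmas.

**Lemma 4.** Let $Y,Y'$ be statistics that are i.i.d. given a pilot sample, with conditional mean $\mu$ and covariance matrix $\Omega$. Let $v>0$ and $\beta\geq 0$ be nonrandom. Suppose that, throughout the model, the following hold with probability at least $0.9$: $\|\Omega\|_F\le v$, $\|\mu\|_2\ge c\sqrt\Delta-\beta$, and $\|\mu\|_2\le\beta$ if $H_0$ is true. Then $\Delta_f^*\le M(v+\beta^2)$.

**Proof:** On this event, $Y^\top Y'$ has conditional mean $\|\mu\|_2^2$ and variance at most $v^2+2v\|\mu\|_2^2$. Reject when $Y^\top Y'>5(v+\beta^2)$. By Chebyshev's inequality, the conditional error probability is at most $1/16$ under $H_0$, and also when $\|\mu\|_2^2\ge100(v+\beta^2)$. $\square$

**Lemma 5.** Suppose that one prior on the model is supported on $H_0$, that another gives probability at least $7/8$ to $\{\Delta\ge\delta\}$, and that the resulting laws of the data are within $1/4$ in total variation. Then $\Delta_f^*\ge\delta$.

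**Proof:** The maximal error probabilities of any test add up to at least $1-1/4-1/8>1/2$. $\square$

We shall use that a binomial variable with mean at least $32$ is at least half its mean with probability at least $7/8$. Also, there are $D'=\lfloor k/2\rfloor d\ge D/3$ pairs $(j,r)$ with $2j\le k$, and
$$
\Delta\ge\tfrac12\sum_{j,r}(\theta_{2j-1,r}-\theta_{2j,r})^2.\tag{9}
$$

**Proof of Proposition 2:** (a) Choose $x_0\in K$ with $\nabla f(x_0)\ne0$, and let $u$ be the unit vector in that direction. Use normal populations with identity covariance matrix. Under the null, all $\eta_{ir}$ equal $x_0$. Under the alternative, shift $(\eta_{2j-1,r},\eta_{2j,r})$ by $\pm(\tau u,-\tau u)$, with independent random signs. The chi-squared divergence is $\cosh^{D'}(2n\tau^2)-1\le\exp(2Dn^2\tau^4)-1$. Take $\tau^2=c/(n\sqrt D)$ with $c$ small, and apply (9) and Lemma 5.

(b) Divide each sample into thirds. Use one for the pilot, with $\gamma=0.1$. On the other two, compute $Y$ and $Y'$ as $C$ times the estimators (1) of the Taylor polynomials of degree $L=\lceil\log_2(nD)\rceil$. If $\log D\le cn$ with $c$ small, then $L/n$ is small and, with probability at least $0.9$, all pilot errors are at most $\rho$. Lemmas 2 and 3 give $\|\Omega\|\le\sum_{t=1}^Lt!(M/n)^t\le M/n$ and $\|\mu-C\theta\|_2^2\le MD4^{-L}\le M/n$. Apply Lemma 4 with $v=M\sqrt D/n$. $\square$

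In order to prove Theorem 2, we introduce some notation. Let $f$ be as in that theorem, and for $z=(x,y)$ put
$$
g(z)=f(x)-f(y),\qquad\mathcal Z=\{z\in K\times K:\ g(z)=0\}.
$$
Since $\nabla f\ne0$, the set $\mathcal Z$ is an analytic hypersurface. The real polynomials vanishing on one of its connected components form a prime ideal of height at most one. This ideal is either zero or generated by an irreducible polynomial. Hence the polynomials vanishing on $\mathcal Z$ are the multiples of a single polynomial $F$. Either $F=0$, or $F$ is a product of distinct irreducible polynomials $F_j$, each generating the ideal of some component.

If $f$ is algebraic, then $F\ne0$. Indeed, $g$ is then algebraic, so $P\{z,g(z)\}\equiv0$ for a polynomial $P(z,t)$ not divisible by $t$. The nonzero polynomial $P(z,0)$ vanishes on $\mathcal Z$.

Write $|p|_1$ for the sum of the absolute values of the coefficients of a polynomial $p$.

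**Lemma 6.** For each $\ell\geq1$ there are a compact set $\mathcal Z_0\subset\mathcal Z$ and $\Gamma\ge1$ such that, for all $z\in K\times K$ and all $p$ of degree at most $\ell$,
$$
|p(z)|\le\Gamma\Big\{\sup_{\mathcal Z_0}|p|+|F(z)|\sup_{\mathcal Z_0}\|\nabla p\|_2+F(z)^2|p|_1\Big\}.\tag{10}
$$
If $F\ne0$, one can take $\mathcal Z_0$ independent of $\ell$ and $\Gamma=M^\ell$.

**Proof:** If $F=0$, the values at finitely many points of $\mathcal Z$ determine every polynomial of degree at most $\ell$. Then (10) follows from the equivalence of norms.

Let $F\ne0$. Neither $F/F_j$ nor a nonzero partial derivative of $F_j$ is a multiple of $F_j$. So the component corresponding to $F_j$ contains a point where $\nabla F\ne0$. Let $\mathcal Z_0$ be the union of compact neighborhoods of these points in $\mathcal Z$, small enough that $\nabla F\neq0$ on them. Each $F_j$ has a regular real zero, and is therefore irreducible over $\mathbb C$.

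We use the following theorem of Sadullaev (1983). If $E_0$ is a compact nonpluripolar subset of an irreducible complex algebraic variety, and $E_1$ is a bounded subset of that variety, then $\sup_{E_1}|p|\le M^{\deg p}\sup_{E_0}|p|$ for all polynomials $p$. A real neighborhood of a regular real point is nonpluripolar in the variety. Consequently, on every bounded subset of $\{F=0\}\subset\mathbb C^{2q}$,
$$
|p|\le M^\ell\sup_{\mathcal Z_0}|p|.\tag{11}
$$

After a real linear change of variables $z=(z',t)$ and a rescaling of $F$, we may suppose that $F$ is monic of degree $\deg F$ in $t$. This changes $|p|_1$ by a factor at most $M^\ell$. Dividing twice by $F$ gives
$$p=p_0+Fp_1+F^2p_2 .$$
All degrees are at most $\ell$, $|p_2|_1\le M^\ell|p|_1$, and $p_0,p_1$ have degree less than $\deg F$ in $t$.

Since $F$ is square-free, the roots of $F(z',\cdot)$ are distinct for $z'$ in some closed polydisc. Apply (11), Lagrange interpolation at these roots, and Cauchy's estimates in $z'$. This gives $|p_j|_1\le M^\ell\sup_{\mathcal Z_0}|p_j|$ for $j=0,1$. On $\mathcal Z_0$ we have $p_0=p$ and $p_1\nabla F=\nabla p-\nabla p_0$. Hence
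$$
|p_0|_1\le M^\ell\sup_{\mathcal Z_0}|p|,\qquad|p_1|_1\le M^\ell\Big(\sup_{\mathcal Z_0}|p|+\sup_{\mathcal Z_0}\|\nabla p\|_2\Big),
$$
which proves (10). $\square$

The next lemma identifies the obstruction to being of ratio type.

**Lemma 7.** If $f$ is not of ratio type, there are points $z_\tau\in K\times K$, defined for all small $\tau>0$, such that
$$
|g(z_\tau)|\ge c\tau,\qquad|F(z_\tau)|\le M\tau^2.\tag{12}
$$

**Proof:** Suppose that no such family exists. We show that $f$ is of ratio type. This is immediate if $q=1$, so let $q\ge2$.

*Step 1: A rational function constant along level sets.* If $\nabla F(x,x)=0$ for some $x\in K$, then $z_\tau=(x+\tau\nabla f(x),x)$ satisfies (12). Thus $\nabla F(x,x)\ne0$ on $K$, and in particular $F\ne0$. This gradient is normal to $\mathcal Z$, so it is proportional to $(\nabla f(x),-\nabla f(x))$. Its first $q$ coordinates therefore form a polynomial vector field $\omega(x)$ that is nonzero and parallel to $\nabla f(x)$ on $K$.

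Renumber the coordinates so that $\omega_1\ne0$ on some open subset of $K$, and take there a box in the analytic coordinates $(f,x_2,\dots,x_q)$. The coordinate vector fields along the slices $\{f=\text{constant}\}$ are
$$T_a=\partial_a-(\omega_a/\omega_1)\partial_1,\qquad a\in\{2,\dots,q\},$$
and they have rational coefficients.

Let $\mathcal E_y$ be the space of polynomials of degree at most $\deg F$ that vanish on the slice through $y$. It is nonzero, because it contains $F(\cdot,y)$. By analyticity, it is defined by the equations $(T_2^{j_2}\cdots T_q^{j_q}p)(y)=0$, $j_2,\dots,j_q\ge0$. These equations are linear in $p$, with coefficients rational in $y$.

Choose a minor of this system of maximal order among those that are not identically zero, and shrink the box so that it does not vanish. By Cramer's rule, the basis of $\mathcal E_y$ whose free coordinates form an identity matrix has entries rational in $y$. These entries depend on $y$ only through $\mathcal E_y$, so they are constant on slices. They are not all constant on the box, since otherwise a fixed nonzero polynomial would vanish on the whole box. Hence the field
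$$
\mathcal F=\{R\in\mathbb R(x):\ \omega_a\partial_bR=\omega_b\partial_aR\text{ for all }a,b\}
$$
contains a nonconstant element.

*Step 2: An irreducible polynomial.* Any two elements of $\mathcal F$ have parallel gradients, so $\mathcal F$ has transcendence degree one over $\mathbb R$. By the generalized Lüroth theorem (Schinzel, 2000, Chapter 1), every such subfield of $\mathbb R(x)$ has a single generator. Write $\mathcal F=\mathbb R(R)$, with $R=A/B$ and $A,B$ coprime.

Suppose that $R=u\circ R'$ with $u\in\mathbb C(t)$ and $R'\in\mathbb C(x)$. The real and imaginary parts of $R'$ lie in $\mathcal F$. Thus $R'\in\mathbb C(R)$, which forces $\deg u=1$. The Bertini–Krull theorem (Bodin, 2008, Theorem 2.2) states that, when $R$ has no such decomposition with $\deg u\ge2$, the polynomial $A-\lambda B$ is irreducible for all but finitely many $\lambda\in\mathbb C$.

It follows that $\Phi(x,y)=A(x)B(y)-A(y)B(x)$ is irreducible. Indeed, a factorization into two factors that both involve $x$ would make $A-R(y)B$ reducible for generic $y$. A factor involving only $y$ divides both $A(y)$ and $B(y)$, since $A$ and $B$ are linearly independent, and so it is constant.

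*Step 3: Identification of $F$.* By analytic continuation, $\nabla R$ and $\nabla f$ are parallel near $\overline K$ wherever $B\ne0$. Each point of $\overline K$ has a neighborhood that is a box in analytic coordinates $(t,u)$ with $t=f$. Choose $(t_0,u_0)$ in the box with $B(t_0,u_0)\ne0$. The identity $A(t,u)B(t,u_0)=A(t,u_0)B(t,u)$ holds near that point, and hence on the box. So on each box $R$ is a meromorphic function of $f$.

Cover $\overline K$ by finitely many boxes, ordered so that each meets the union of the preceding ones. The images under $f$ of that union and of the new box are intervals. Inductively, the two meromorphic functions agree on an open subinterval, and hence on the intersection of the two intervals. They therefore combine into one real meromorphic function on an interval containing $f(\overline K)$.

Viewed as an analytic map into the projective line, this function can be written as $\tan\vartheta$ with $\vartheta$ real analytic. Put $w=A\sin\vartheta(f)+B\cos\vartheta(f)$. Then $A=w\sin\vartheta(f)$, $B=w\cos\vartheta(f)$, and
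$$
\Phi(x,y)=w(x)w(y)\sin\big[\vartheta\{f(x)\}-\vartheta\{f(y)\}\big].\tag{13}
$$
Thus $\Phi$ vanishes on $\mathcal Z$, so $F$ divides $\Phi$. By Step 2, $F$ is a constant multiple of $\Phi$.

*Step 4: Regularity of the representation.* The polynomial $F$ has no zero $z_0\in\overline K\times\overline K$ with $g(z_0)\ne0$. Otherwise $z_\tau=z_0+\tau^2(z_1-z_0)$, with any $z_1\in K\times K$, would satisfy (12). By (13), $w$ has no zero on $\overline K$, and $\vartheta$ is injective modulo $\pi$ on $f(\overline K)$. So $\vartheta$ is strictly monotone there, and its range has length less than $\pi$.

Suppose that $\vartheta'\{f(x_0)\}=0$ for some $x_0\in\overline K$. Choose $x',x''\in K$ with $\nabla f(x_0)^\top(x'-x'')\ne0$. By (13), the points $z_\tau=(x_0+\tau(x'-x_0),\,x_0+\tau(x''-x_0))$ satisfy (12), a contradiction. Hence $\vartheta'\ne0$ on $f(\overline K)$.

Rotating the pair $(A,B)$ adds a constant to $\vartheta$. We may thus assume that its range lies in $(-\pi/2,\pi/2)$ and, after a change of sign, that $w>0$. Then $B>0$ on $\overline K$ and $f=\varphi(A/B)$, where $\varphi$ is the inverse function of $\tan\vartheta$. It is strictly monotone and Lipschitz. $\square$

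**Proof of Theorem 2:** (a) The lower bound is Proposition 2(a). For the upper bound, use half of each sample to compute the estimators (1) of $A$ and $B$, with $L$ fixed. Write them as $\widehat A_{ir}=A_{ir}+a_{ir}$ and $\widehat B_{ir}=B_{ir}+b_{ir}$, where $A_{ir}=A(\eta_{ir})$ and $B_{ir}=B(\eta_{ir})$. By (2), the centered vectors $a,b\in\mathbb R^D$ have covariance matrices of operator norm at most $M/n$. Define
$$
Y=k^{-1/2}\big(\widehat A_{ir}\widehat B_{lr}-\widehat A_{lr}\widehat B_{ir}\big)_{i<l,\ r\le d},
$$
and define $Y'$ from the other halves. By independence of the populations,
$$
\|\mathbb EY\|_2^2=\frac1k\sum_{i<l}\sum_rB_{ir}^2B_{lr}^2\Big(\frac{A_{ir}}{B_{ir}}-\frac{A_{lr}}{B_{lr}}\Big)^2 .
$$
This vanishes under $H_0$ because $\varphi$ is injective. It is at least $c\Delta$ because $\varphi$ is Lipschitz.

The vector $Y-\mathbb EY$ is a sum of four linear and two bilinear terms. A linear term, such as $k^{-1/2}(a_{ir}B_{lr})$, is the image of $a$ or $b$ under a map of bounded norm. Its covariance matrix has rank at most $D$, and hence Frobenius norm at most $M\sqrt D/n$.

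In a bilinear term, the blocks $(a_{ir}b_{lr})_r$ for different pairs $i<l$ are uncorrelated. The covariance matrix of a block is the Hadamard product of $\mathbb V(a_i)$ and $\mathbb V(b_l)$, whose operator norm is at most $M/n^2$. The resulting Frobenius norm is at most $Mk^{-1}(k^2d)^{1/2}/n^2$. Lemma 4 applies with $v=M\sqrt D/n$ and $\beta=0$.

(b), (c) Let $\ell=nkq$, take $\mathcal Z_0$ and $\Gamma$ from Lemma 6, and take $z=z_\tau$ from Lemma 7. We construct two priors for $(x,y)$ with nearly equal moments up to degree $\ell$.

By (10), the Hahn–Banach theorem and the Riesz representation theorem, for all $p$ of degree at most $\ell$,
$$
p(z)=\int p\,d\nu+\int\nabla p(\zeta)^\top u(\zeta)\,d\pi(\zeta)+\lambda(p).
$$
Here $\nu$ is a signed measure on $\mathcal Z_0$ of total variation norm at most $\Gamma$, and $\pi$ is a probability measure on $\mathcal Z_0$. Moreover $\|u(\zeta)\|_2\le\Gamma|F(z)|$ and $|\lambda(p)|\le\Gamma F(z)^2|p|_1$.

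Let $\pi'$ be the image of $\pi$ under $\zeta\mapsto\zeta-u(\zeta)$. It is supported in $K\times K$ provided that
$$
\Gamma|F(z)|<\operatorname{dist}\{\mathcal Z_0,(K\times K)^c\}.\tag{14}
$$
Define the positive measures $\nu_0=\nu^++\pi$ and $\nu_1=\delta_z+\nu^-+\pi'$. By Taylor's formula,
$$
\Big|\int p\,d\nu_1-\int p\,d\nu_0\Big|\le M\ell^2\Gamma^2F(z)^2|p|_1.\tag{15}
$$
Their total masses lie in $[1,\Gamma+2]$. Normalize them to probability measures $\pi_0$ and $\pi_1$. Then $\pi_0$ is supported on $\mathcal Z$, and $\pi_1(\{z\})\ge\epsilon:=1/(\Gamma+2)$.

Independently for each $r$, draw $(x,y)$ from $\pi_0$ under the null prior, and from $\pi_1$ under the alternative prior. Put $\eta_{1r}=x$ and $\eta_{2r}=\cdots=\eta_{kr}=y$. Given these means, let all coordinates of all observations be independent with values $\pm1$. Then $\|V_i\|\le1$.

The data for one component have $2^\ell$ possible values. The probability of each value is a product $p$ of $\ell$ factors of the form $(1\pm x_a)/2$ or $(1\pm y_a)/2$. So $|p|_1\le1$ and $c^\ell\le p\le1$ on $K\times K$. Apply (15) to these polynomials and to the constant $1$. By (12), the chi-squared divergence between the two mixtures for one component is at most $M^\ell\Gamma^4\tau^8$.

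Take $\tau=\kappa d^{-1/8}$, with $\kappa>0$ independent of $d$ and so small that (12) and (14) hold and $M^\ell\Gamma^4\kappa^8\le1/8$. The laws of the complete data are then within $\frac12(e^{1/8}-1)^{1/2}<1/4$ in total variation.

Each component with $(x,y)=z$ contributes $(1-1/k)g(z)^2\ge c\tau^2$ to $\Delta$. If $d\epsilon\ge32$, Lemma 5 gives
$$\Delta_f^*\ge c\,d\epsilon\tau^2=c\,\epsilon\kappa^2d^{3/4}.$$
If $d\epsilon<32$, Proposition 2(a) gives $\Delta_f^*\ge c\,\epsilon^{1/4}d^{3/4}/n$. This proves (b).

If $f$ is algebraic, then $F\ne0$, so $\Gamma=M^\ell$ and $\mathcal Z_0$ is fixed. We may then take $\kappa$ and $\epsilon$ to be at least $e^{-M\ell}$, which proves (c). $\square$

**Proof of Proposition 3:** For $1/2\le|t|\le1$, let $P_t$ be the law of $(\zeta X,X)$. Here $X$ is uniform on $\{-1/2,1/2\}$, and $\zeta\in\{-1,0,1\}$ is independent of $X$, with $\Pr(\zeta=\pm1)=(t^2\pm t/2)/2$. The covariance and variances are $(t/8,t^2/4,1/4)\in K_\rho$, so the correlation is $\operatorname{sign}(t)/2$. The coordinates of the kernel are bounded by $1/2$, so independent pairs of this kind belong to the model.

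The law $P_t^{\otimes n}$ is a polynomial in $t$ of degree at most $2n$. Lagrange interpolation at $t_j=1/2+j/(4n)$, $0\le j\le2n$, gives $P_{-1/2}^{\otimes n}=\sum_j\lambda_jP_{t_j}^{\otimes n}$, where $\sum_j\lambda_j=1$ and
$$
\sum_j|\lambda_j|\le\sum_j\frac{(6n)^{2n}}{j!\,(2n-j)!}=\frac{(12n)^{2n}}{(2n)!}\le e^{6n}.
$$
The priors on $t$ proportional to $\sum_j\lambda_j^+\delta_{t_j}$ and to $\delta_{-1/2}+\sum_j\lambda_j^-\delta_{t_j}$ therefore give the same law of the sample. The second assigns mass at least $e^{-6n}$ to $-1/2$.

Use these priors independently in all components of the even-numbered populations, and use $P_1$ elsewhere. Since $D'e^{-6n}\ge32$, the result follows from (9) and Lemma 5. $\square$

**Proof of Theorem 3:** Put $\ell=\min\{n,\log(eD)\}$.

*Step 1: Upper bound.* Divide the samples into thirds, as in the proof of Proposition 2(b). Take $\delta=M_1(\ell/n)^{1/2}$ with $M_1\geq1$ large. By Lemma 1, all pilot errors are at most $\delta$ with probability at least $0.9$. This remains true after rounding the pilots to a fine finite grid, which makes the choices below measurable.

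Let $L=\max\{\lceil s\rceil,\lfloor\kappa\ell\rfloor\}$, with a small constant $\kappa$ to be chosen. For $n\ge n_0$ the blocks have size at least $m$, and $N\ge n/6$.

Jackson's theorem (Timan, 1963, Chapter 5) states that a function with bounded Hölder norm of order $s$ on $[-1,1]^q$ is within $ML^{-s}$ of a polynomial of degree at most $L$. Apply it, after rescaling, to $f$ minus its Taylor polynomial of degree $\lceil s\rceil-1$ at $\widetilde\eta_{ir}$. This gives a polynomial $p_{ir}$ of degree at most $L$ with $|p_{ir}-f|\le M(\delta/L)^s$ on the cube of half-side $2\delta$ about $\widetilde\eta_{ir}$. Let $Y,Y'$ be $C$ times the corresponding estimators (1). Then
$$
\|\mu-C\theta\|_2^2\le\beta^2:=MD(\delta/L)^{2s}\le M\kappa^{-2s}D(n\ell)^{-s}.
$$

Let $T_{ir}$ be the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$ at $\eta_{ir}$. On the cube of half-side $\delta$ about $\eta_{ir}$ we have $|p_{ir}-T_{ir}|\le M\delta^s$. A polynomial of degree at most $L$ that is bounded by one on $[-1,1]^q$ has coefficients at most $M^L$, as its Chebyshev expansion shows. Hence
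$$\|\nabla^t(p_{ir}-T_{ir})(\eta_{ir})\|_2\le t!\,M^L\delta^{s-t},\qquad 1\le t\le L .$$
The derivatives of $T_{ir}$ at $\eta_{ir}$ are bounded, and $L\le\lceil s\rceil n\delta^2$. So (2) gives
$$
\|\Omega\|\le\frac Mn+M^L\delta^{2s}\sum_{t=1}^Lt!\Big(\frac M{n\delta^2}\Big)^t\le\frac Mn+M_2^L\delta^{2s},
$$
where $M_2$ does not depend on $\kappa$. Choose $\kappa$ so small that $M_2^L\le MD^{1/4}$. Since $\ell^{2s}\le MD^{1/4}$,
$$
\|\Omega\|_F\le\sqrt D\,\|\Omega\|\le M\{\sqrt D/n+D^{3/4}\ell^sn^{-s}\}\le M\{\sqrt D/n+D(n\ell)^{-s}\}.
$$
Lemma 4 gives the upper bound.

*Step 2: Lower bound.* The term $\sqrt D/n$ follows from Proposition 2(a), applied to one fixed function. For the other term, let
$$
L=\min\{n+1,\lceil\log_2(8D)\rceil\},\qquad\tau=\tfrac14(nL)^{-1/2},\qquad f(x)=c_s\Big\{\sin x_2+\tau^s\sin^2\frac{\pi x_1}{2\tau}\Big\}.
$$
For a small $c_s>0$ depending only on $s$, we have $f\in\mathcal C^s$. Also $L\tau<1/2$.

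Let $\pi_0$ and $\pi_1$ assign mass $2^{1-L}\binom Ll$ to the point $l\tau$, for even and odd $l\in\{0,\dots,L\}$ respectively. Let $m_t$ be the difference of their $t$th moments. Then $m_t=0$ for $t<L$, and $|m_t|\le(L\tau)^t$.

Consider $n$ independent $\pm1$ variables whose common mean is drawn from $\pi_0$ or from $\pi_1$. By Parseval's identity under the uniform law on $\{-1,1\}^n$, the squared $L^2$ distance between the two mixture densities is
$$
\sum_{t=L}^n\binom ntm_t^2\le\sum_{t\ge L}(e/16)^t\le2\cdot4^{-L}.
$$
The total variation distance is thus zero if $L=n+1$, and at most $2^{-L}\le1/(8D)$ otherwise.

Use observations with independent $\pm1$ coordinates. Draw the first coordinate of each $\eta_{2j,r}$ independently from $\pi_0$ under the null prior, and from $\pi_1$ under the alternative prior. Set all other means to zero. The two laws of the data are within $1/8$ in total variation.

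Under the null prior all $\theta_{ir}$ vanish. Under the alternative prior, $\theta_{2j,r}=c_s\tau^s$ and $\theta_{2j-1,r}=0$. By (9) and Lemma 5, $\Delta_f^*\ge cD\tau^{2s}\ge cD(n\ell)^{-s}$. $\square$
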